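# Planning under Measurement Back-Action: Sharp Greedy Failure and Two-Qubit Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

When one quantum probe is measured $k$ times without re-preparation, the Fisher information depends on the order of the measurements. A recent counterexample at $k=2$ shows that greedy selection then has unbounded regularized D-efficiency overhead $\rho_D$. It leaves open longer horizons and better planners. We treat both in the worst case, for generators of norm at most one and any fixed ridge $\lambda>0$.

On one qubit with two actions of duration at most $\tau$, the supremum of greedy's overhead is exactly $1+4(k-1)\tau^2/\lambda$ for one parameter. For two parameters and $k\ge3$ it is $1+\Theta(k\tau^2/\lambda)$. One qubit nevertheless admits a fully polynomial approximation scheme in the arithmetic model.

Our main result concerns two qubits with the fixed Hamiltonian $\theta\,I\otimes Z$. For open-loop sequences of joint projective measurements, achieving $\rho_D<2^{(\log k)^\beta}$ is NP-hard for every $\beta\in(0,1)$. This holds even when all numbers in the instance, including durations, have polynomially bounded numerators and denominators.

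At fixed total duration $T$, every sequence satisfies $\rho_D\le1+4T^2/\lambda$. We show that guaranteeing any smaller constant is NP-hard with two actions in dimension polynomial in $k$, and also on a single qutrit with one parameter and data written in binary.

## 1 Introduction

A counterexample to greedy selection can mean that the rule is poor, or that the problem is hard. For experiments on fresh copies the question rarely arises. Information adds, the normalized log-determinant is submodular, and greedy attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). With one parameter it is exactly optimal.

Anonymous (2027, Proposition 1) showed that greedy can fail when every measurement acts on the same probe. That construction has one qubit, two parameters, two actions and horizon two. Its overhead is unbounded, and reaches order $T/\sqrt\lambda$ under a time budget $T$. The same paper reports that greedy escapes the trap at $k\ge3$. It also notes that its evidence does not exclude a better planner, and that finite shots and decoherence are untreated.

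We find that on one qubit the rule is at fault, while on larger probes the problem itself is hard.

- **Greedy fails at every horizon (§2).** On one qubit we determine its worst overhead exactly for one parameter and $k\ge2$, and up to a constant for two parameters and $k\ge3$. Its normalized utility ratio has infimum zero at every fixed duration and ridge (Theorem 1). A dynamic program comes within any prescribed factor of the optimum (Proposition 1).
- **Two qubits defeat every efficient open-loop planner (§3).** With joint two-qubit measurements and polynomially bounded data, the problem is NP-hard to approximate within an almost polynomial factor (Theorem 2). There is only one parameter, so the fresh-copy problem is trivial. The gap is visible with polynomially many shots and survives inverse-polynomial noise (Proposition 2).
- **The trivial bound is the exact threshold (§4).** At fixed $T$ and $\lambda$, no polynomial-time planner guarantees a better constant than an arbitrary sequence does, unless $\mathrm P=\mathrm{NP}$. This holds in polynomial dimension for any fixed number of parameters, and on a qutrit for one parameter with binary data (Theorem 3).

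In short, *back-action alone turns a trivial design problem into an inapproximable one, and two qubits suffice*. The lower bounds also cover amortized policies of polynomial size, however long they are trained, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 2 One qubit: greedy fails at every horizon

**Setting.** We use the model of Anonymous (2027). An instance has a pure initial state $\psi_0$, a Hamiltonian
$$H(\theta)=H_b+\sum_{j=1}^d\theta_jA_j,\qquad \|A_j\|\le1,$$
an operating point $\theta_0$, a horizon $k$ written in unary, and a finite menu $\mathcal A$. An action evolves the probe for a positive time and then applies a projective measurement with at least two nonzero projectors. Actions may repeat. The instance has *budget* $T$ if every duration is at most $T/k$.

For $s\in\mathcal A^k$, let $F(s)=\sum_{y:p_y>0}\nabla p_y\nabla p_y^\top/p_y$ be the Fisher information of the whole outcome record at $\theta_0$. Put
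$$U(s)=\log\det(F(s)+\lambda I),\qquad \rho_D(s)=e^{(U^*-U(s))/d},\qquad \nu(s)=\frac{U(s)-d\log\lambda}{U^*-d\log\lambda},$$
where $U^*=\max_sU(s)$, and $\nu=1$ if its denominator vanishes. The ratio $\nu$ is the quantity that the $1-1/e$ guarantee concerns. Greedy repeatedly appends the action that maximizes $U$ of the extended prefix.

The following ceiling is the usual Heisenberg bound (see Giovannetti et al., 2006).

**Lemma 1 (The trivial bound).** *With budget $T$, every sequence has $F_{jj}\le4T^2$ and $\rho_D\le1+4T^2/\lambda$.*

*Proof.* Write $p_y=\|\phi_y\|^2$, where $\phi_y$ is the unnormalized final state. The stacked vector $(\phi_y)_y$ is obtained from $\psi_0$ by $k$ isometries, each with $\theta_j$-derivative of norm at most $T/k$. Hence $F_{jj}\le4\sum_y\|\partial_j\phi_y\|^2\le4T^2$. Positivity and Hadamard's inequality give $\lambda^d\le\det(F+\lambda I)\le(\lambda+4T^2)^d$. □

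**Theorem 1 (Greedy's worst case on a qubit).** *Fix $k\ge2$ and $\tau,\lambda>0$. Consider one-qubit instances with two actions, each of duration at most $\tau$.*

1. *For $d=1$, the supremum of greedy's $\rho_D$ equals $1+4(k-1)\tau^2/\lambda$.*
2. *For $d=2$ and $k\ge3$, the supremum lies between $1+3\lfloor k/3\rfloor\tau^2/\lambda$ and $1+4k\tau^2/\lambda$.*
3. *For $d=1$ and for $d=2$, the infimum of greedy's $\nu$ is zero.*

*The upper bounds hold for menus of any size. The lower bounds need no tie-breaking.*

**Proposition 1 (A qubit can be planned efficiently).** *Let $\varepsilon\in(0,1)$. Given the one-step information vectors $v_{ab}$ of a one-qubit instance, defined in (1), a sequence with $\rho_D\le1/(1-\varepsilon)$ can be found in $\mathrm{poly}(|\mathcal A|,k,d,1/\varepsilon)$ arithmetic operations, square roots and comparisons.*

**Information adds over transitions.** Both proofs use the Markov structure of rank-one measurements (see O'Connor et al., 2024). After outcome $y_i=\pm1$, the Bloch vector is $y_i$ times the measured axis. Treat the initial Bloch vector as the axis of an action $s_0$, with $y_0=1$.

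The products $y_{i-1}y_i$ are independent. For consecutive actions $a,b$, the product has a mean $E_{ab}(\theta)$ that depends on no other action. Therefore
$$F(s)=\sum_{i=1}^kJ(s_{i-1},s_i),\qquad J(a,b)=v_{ab}v_{ab}^\top,\qquad v_{ab}=\frac{\nabla E_{ab}}{\sqrt{1-E_{ab}^2}},\tag{1}$$
with $v_{ab}=0$ when $E_{ab}=\pm1$.

For a step of duration $t$, let $n(u)$ be the old axis propagated forward to time $u$. Let $m(u)$ be the new axis propagated backward to time $u$. If $A_j=\mathbf a_j\cdot(X,Y,Z)$, differentiating the Bloch equation gives
$$\partial_jE=2\int_0^t\mathbf a_j\cdot\big(n(u)\times m(u)\big)\,du,\qquad 1-E^2=|n(u)\times m(u)|^2.\tag{2}$$

*Proof of Theorem 1.* Lemma 1 for a single step gives $J_{jj}\le4\tau^2$. With (1) and Hadamard's inequality, this proves the upper bound in part 2. For $d=1$, let $f$ be the largest information available at the first step. Greedy collects at least $f$, and the optimum collects at most $f+4(k-1)\tau^2$. This proves the upper bound in part 1.

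For the lower bounds take $H(\theta)=\theta_1X+\theta_2Z$ and $\theta_0=(0,\omega)$, with $\omega=\pi/(4\tau)$. Let $R(\gamma)$ denote rotation by $\gamma$ about $\hat z$. Fix $0<\epsilon<\pi/2$ and $0<t_G<\tau$. The two actions are:

- $D$, with duration $\tau$ and axis $n_D=(0,\sin\epsilon,\cos\epsilon)$;
- $G$, with duration $t_G$ and axis $R(\omega t_G)\hat x$.

The initial Bloch vector is $n_D$.

A step of duration $t$ rotates the Bloch sphere by $2\gamma$, where $\gamma=\omega t$. Let $e$ be the unit vector along $n\times m$ at the midpoint of the step. By (2),
$$v=\big(2e_x\sin\gamma/\omega,\ 2te_z\big).$$

Suppose the old axis is $n_D$. At the midpoint,
$$n=(-\sin\epsilon\sin\gamma,\ \sin\epsilon\cos\gamma,\ \cos\epsilon).$$
For action $D$, the vector $m$ is $n$ with its first coordinate negated. For action $G$, it is $\hat x$. In both cases $e$ is parallel to $(0,\cos\epsilon,-\sin\epsilon\cos\gamma)$, so
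$$J=\operatorname{diag}(0,h(\gamma)),\qquad h(\gamma)=\frac4{\omega^2}\left(\frac{\cot^2\epsilon}{(\gamma\cos\gamma)^2}+\frac1{\gamma^2}\right)^{-1}.$$
Both $\gamma$ and $\gamma\cos\gamma$ increase strictly on $(0,\pi/4]$, so $h$ does too. Greedy therefore strictly prefers the longer action $D$, at every step. Its total information is $\operatorname{diag}(0,kh(\pi/4))$, which tends to zero as $\epsilon\to0$.

Now let $\epsilon\to0$ and $t_G\to\tau$. For the transition $(G,G)$, both vectors are equatorial and $e=\pm\hat z$. For $(G,D)$, we have $n\to\hat y$ and $m\to\hat z$, so $e\to\hat x$. Hence
$$J(G,G)\to\operatorname{diag}(0,4\tau^2),\qquad J(G,D)\to\operatorname{diag}(32\tau^2/\pi^2,0).$$
Repeating the block $GGD$ gives limiting information at least $3\lfloor k/3\rfloor\tau^2I$, which proves part 2. The sequence $G^k$ gives limiting information $4(k-1)\tau^2$ about $\theta_2$. Treating $\theta_1=0$ as known proves part 1. The same sequence proves part 3 for both values of $d$. □

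*Proof of Proposition 1.* Each $E_{ab}$ depends on $\theta$ only through the three Pauli coefficients of $H(\theta)$. All $v_{ab}$ therefore lie in one subspace of dimension at most three. We restrict to that subspace and assume $d\le3$.

For an optimal sequence $s^*$, the matrix $M^*=F(s^*)+\lambda I$ is a sum of $k+d$ terms $vv^\top$. The vectors are the transition vectors of $s^*$ and $\sqrt\lambda$ times the coordinate vectors. Let the columns of $B$ be $d$ of these vectors with $|\det B|$ maximal. Then $M^*\succeq BB^\top$, and Cramer's rule gives $\|B^{-1}v\|_\infty\le1$ for all $k+d$ vectors.

Enumerate the polynomially many invertible candidates for $B$. For each, discard the transitions with $\|B^{-1}v_{ab}\|_\infty>1$. Round the entries of $B^{-1}J(a,b)B^{-\top}$ down to multiples of $\varepsilon/(3k)$. By dynamic programming, keep one sequence for each reachable triple of length, last action and rounded sum. There are $O((k^2/\varepsilon)^6)$ rounded sums.

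For the correct $B$, some retained sequence $s$ of length $k$ has the same rounded sum as $s^*$. The entries of $B^{-1}(F(s)-F(s^*))B^{-\top}$ are then at most $\varepsilon/3$ in absolute value. Thus
$$F(s)+\lambda I\succeq M^*-\varepsilon BB^\top\succeq(1-\varepsilon)M^*.$$
Return the retained sequence of length $k$ with the largest utility. □

**Scope.** The durations in Theorem 1 stay fixed along the family. The informative steps of the good sequences have outcomes that tend to fair coins, so their advantage does not rest on rare events.

## 3 Two qubits: back-action defeats every efficient planner

A rank-two measurement on two qubits leaves one qubit of memory, and decomposition (1) fails. That much memory is enough to evaluate a probabilistically checkable proof.

**Theorem 2 (Two-qubit design is strongly inapproximable).** *Fix $\beta\in(0,1)$ and a rational $\lambda>0$, and put $K=2^{(\log_2k)^\beta}$. Consider two-qubit instances with $d=1$ and $H(\theta)=\theta\,I\otimes Z$. Let all data be rational, with the numerators, the denominators and the menu size bounded by a suitable fixed polynomial in $k$. It is NP-hard to distinguish the cases*

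- *(yes) some sequence has $F(s)\ge K\lambda$;*
- *(no) every sequence has $F(s)\le\lambda/K$.*

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time planner guarantees $\rho_D<K$ on these instances, and none guarantees $\nu>1/K$. The same holds for planners given by polynomial-size circuits, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proposition 2 (The gap is visible with polynomially many shots).** *On the instances constructed for Theorem 2, the number $n_0=1/(\lambda\theta_0^2)$ is polynomially bounded in $k$. Consider deciding between $\theta_0$ and $2\theta_0$, with error probability at most $1/3$, from independent runs of one sequence. In the yes case, $O(n_0/K)$ runs of some sequence suffice. In the no case, every sequence needs $\Omega(Kn_0)$ runs. Both statements survive any noise that changes the law of a run by at most $c/(Kn_0)$ in total variation, where $c>0$ is an absolute constant.*

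**The mechanism.** The second qubit labels two branches, whose relative phase records $\theta$. The measurements drag the first qubit along, and occasionally flip it. Every step reweights the two branches, and a readout is informative only when their weights balance almost exactly.

The logarithm of the imbalance has three scales. The coarsest counts the flips. The middle scale forces the actions to come in a prescribed order. The finest tests whether the actions at the flipped positions satisfy a constraint. The outcome record thus selects a constraint, and the Fisher information sums over all selections.

**Encoding the constraints.** Fix an integer $q\ge1$ and put $r=q+1$. Take a constraint system with $n$ variables and $m$ constraints. Each constraint involves $q$ distinct variables and is given by its list of satisfying tuples.

Number the (variable, value) pairs $1,\dots,L$, and put
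$$B=qrL^q+1,\qquad c(z)=\sum_{j=0}^qz^jB^j.$$
Give the pair $z$ the *offset* $c(z)$. Give a satisfying tuple, consisting of the pairs $z_1,\dots,z_q$, the offset $-\sum_lc(z_l)$. Then:

> (∗) A collection of $r$ offsets sums to zero exactly when it comes from one tuple and the $q$ pairs of that tuple.

Indeed, in such a sum the coefficient of each $B^j$ is smaller than $B$ in absolute value, so a zero sum forces every coefficient to vanish. The coefficient of $B^0$ forces one tuple and $q$ pairs. The other coefficients equate the first $q$ power sums of two multisets of size $q$. By Newton's identities, the multisets agree. The converse is immediate.

Let $C$ be the largest absolute offset, let $M=(r+1)C$, and let $k=2(n+m)$. Every action has a *column* $x\in\{1,\dots,k\}$ and a *height* $g$.

- The odd columns correspond to the variables and the constraints. A variable's column has one action per value, and a constraint's column has one action per satisfying tuple. The height of each such action is $M$ plus its offset.
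- Each even column has a single action, of height $0$. The action in column $k$ is the *readout*.

Call $s$ *orderly* if $s_i$ lies in column $i$ for every $i$. For orderly $s$, let $N(s)$ be the number of constraints whose chosen tuple agrees with the chosen values of the variables. For all other sequences, put $N(s)=0$.

**The instance.** Let $\delta$ be the reciprocal of a large integer, let $\eta=\delta^{r+2}$, and let $\tau>0$. To the position $(x,g)$ attach the angles
$$\alpha_0=2\delta x,\qquad \alpha_1=\delta(x+\eta g).$$
Write $e_0(\alpha)=(\cos\alpha,\sin\alpha)$ and $e_1(\alpha)=(-\sin\alpha,\cos\alpha)$. Every action other than the readout lasts $\tau$ and has the two projectors
$$\Pi_y=\sum_{b\in\{0,1\}}|e_y(\alpha_b)\rangle\langle e_y(\alpha_b)|\otimes|b\rangle\langle b|,\qquad y\in\{0,1\}.$$
The readout lasts $\tau\delta^{r+1}$. It measures $y$ together with a sign, in the orthonormal basis
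$$\big(e_y(\alpha_0)\otimes|0\rangle\pm e_y(\alpha_1)\otimes|1\rangle\big)/\sqrt2 .$$

Define
$$f_0(\Delta)=\log\frac{\cos\delta\Delta}{\cos2\delta\Delta},\qquad f_1(\Delta)=-\log(2\cos\delta\Delta),$$
$$\ell_0=-rf_1(1)-(k-r)f_0(1)-\eta rM.$$
The initial state is proportional to $e_0(0)\otimes(|0\rangle+e^{\ell_0}|1\rangle)$. We regard it as having column $0$, height $0$ and outcome $y=0$. An orderly sequence lasts $t=(k-1)\tau+\tau\delta^{r+1}$. The operating point is $\theta_0=\eta\delta/(2t)$.

Below, $O^*(z)$ denotes a quantity bounded in absolute value by $z$ times a polynomial in $k$ and $M$ that depends only on $q$. All estimates hold once $\delta$ is below the reciprocal of such a polynomial.

**Lemma 2 (Fisher information counts satisfied constraints).** *Put $w=2(2\delta)^{2r}/(1+4^r)$. Uniformly over $s\in\mathcal A^k$ and $\theta\in[\theta_0,2\theta_0]$, the information at $\theta$ is*
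$$F_\theta(s)=4t^2w\,\big(N(s)+O^*(\delta^2)\big).$$
*This remains true after a suitable rounding of the initial state and the projectors to rationals with numerators and denominators at most $\delta^{-O(r)}$.*

*Proof.* Since $w\ge\delta^{2r}$, any contribution of size $t^2O^*(\delta^{2r+2})$ fits in the error term. We call such contributions negligible.

*Step 1 (segments).* Cut $s$ after each readout. Every piece starts in a state that, given the earlier record, does not depend on $\theta$. After time $t'$ within a piece, the unnormalized state is, up to a global phase,
$$a_0\,e_y(\alpha_0)\otimes|0\rangle+e^{i\varphi}a_1\,e_y(\alpha_1)\otimes|1\rangle,\qquad \varphi=2\theta t'.$$
Here $a_0$ and $a_1$ are real and independent of $\theta$.

Call a step a *flip* if its outcome $y$ differs from the previous one. A flip multiplies $a_b$ by plus or minus the sine of the change in $\alpha_b$. Any other step multiplies $a_b$ by the cosine of that change.

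It follows that only the readout signs carry information, and a last piece with no readout carries none. Call the pieces that end in a readout *segments*. By the chain rule, $F_\theta(s)$ is the sum of their conditional informations.

Fix a segment, of duration $t'\le t$, and the set $S$ of its steps that are flips. This pattern has probability $p_S=a_0^2+a_1^2$, and the two signs occur with it with probabilities $(p_S\pm2a_0a_1\cos\varphi)/2$. If $a_0a_1=0$, the pattern contributes nothing. Otherwise it contributes
$$4t'^2p_S\Lambda,\qquad \Lambda=\frac{\sin^2\varphi}{\sinh^2\ell+\sin^2\varphi},\qquad \ell=\log\left|\frac{a_1}{a_0}\right|.\tag{3}$$
Since $0<\varphi\le2\eta\delta$, we have
$$\Lambda\le4\eta^2\delta^2/\ell^2.\tag{4}$$
Call a pattern *far* if $|\ell|\ge\delta^2/2$. Far patterns have $\Lambda\le16\delta^{2r+2}$. There are at most $k$ segments, and $\sum_Sp_S=1$ in each. So all far patterns together are negligible.

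*Step 2 (the imbalance).* Let $\Delta_i$ and $h_i$ be the changes of column and height at step $i$. They are integers with $|\Delta_i|\le k$ and $|h_i|\le2M$. A flip with $\Delta_i=0$ makes $a_0=0$, so we may assume $\Delta_i\ne0$ for $i\in S$.

The derivatives of $\log\cos z$ and $\log(\sin z/z)$ are $O(|z|)$ near zero. Hence
$$\log\frac{\cos\delta(\Delta+\eta h)}{\cos2\delta\Delta}=f_0(\Delta)+O^*(\eta\delta^2),$$
$$\log\frac{\sin\delta(\Delta+\eta h)}{\sin2\delta\Delta}=f_1(\Delta)+\log\Big(1+\frac{\eta h}\Delta\Big)+O^*(\eta\delta^2).$$
Summing over the segment and using $\eta\le\delta^4$ gives
$$\ell=\ell_{\rm start}+\sum_{i\notin S}f_0(\Delta_i)+\sum_{i\in S}f_1(\Delta_i)+\eta\sum_{i\in S}\frac{h_i}{\Delta_i}+O^*(\eta\delta^2).\tag{5}$$
Here $\ell_{\rm start}=\ell_0$ in the first segment, and $\ell_{\rm start}=0$ in later ones. On $[-k,k]$,
$$f_0=O^*(\delta^2),\qquad f_1=-\log2+O^*(\delta^2),\qquad f_0''\ge3\delta^2,\qquad f_1''\ge\delta^2.\tag{6}$$
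As $f_0$ is even and vanishes at zero, also $f_0(\Delta)\ge\frac32\delta^2\Delta^2$.

*Step 3 (later segments are negligible).* A later segment consisting of one readout contributes at most $4\tau^2\delta^{2r+2}$, by (3). Any other later segment leaves column $k$, so some $\Delta_i$ is nonzero. If $S$ is empty, (5) gives $\ell\ge\frac32\delta^2-O^*(\eta)$. If $S$ is nonempty, it gives $\ell\le-\log2+O^*(\delta^2)$. In both cases the pattern is far.

*Step 4 (the two coarse scales).* The first segment has at most $k$ steps, and $\sum_i\Delta_i=k$. By (5) and (6),
$$\ell=(r-|S|)\log2+O^*(\delta^2).$$
So the pattern is far unless $|S|=r$. Suppose $|S|=r$, and put
$$u_0(\Delta)=f_0(\Delta)-\Delta f_0(1),\qquad u_1(\Delta)=f_1(\Delta)-f_1(1)-(\Delta-1)f_0(1).$$
Substituting the value of $\ell_0$ in (5) gives
$$\ell=\sum_{i\notin S}u_0(\Delta_i)+\sum_{i\in S}u_1(\Delta_i)+\eta\mu+O^*(\eta\delta^2),\qquad \mu=\sum_{i\in S}\frac{h_i}{\Delta_i}-rM.\tag{7}$$

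The function $u_0$ vanishes at $0$ and $1$. The function $u_1$ vanishes at $1$ and $2$, because $f_1(2)-f_1(1)=f_0(1)$. By (6), both have second differences at least $\delta^2$. Each is therefore at least $\delta^2$ at every other integer in $[-k,k]$. So the pattern is far unless
$$\Delta_i\in\{0,1\}\ \text{ for } i\notin S,\qquad \Delta_i\in\{1,2\}\ \text{ for } i\in S.\tag{8}$$

*Step 5 (the fine scale).* At most $k^r$ patterns remain. Each has $p_S=O^*(\delta^{2r})$, since both amplitudes contain $r$ sine factors. By (7) and (8), each has $\ell=\eta\mu+O^*(\eta\delta^2)$ with $\mu\in\frac12\mathbb Z$. If $\mu\ne0$, then $|\ell|\ge\eta/4$, and (4) gives $\Lambda\le64\delta^2$. These patterns together are negligible.

Suppose $\mu=0$. Call a step *entering* if it has $\Delta_i=1$ and ends in an odd column. For an entering step, $h_i/\Delta_i$ is $M$ plus the offset of the action taken. For any other step allowed in $S$ by (8), $h_i/\Delta_i\le C$. If some flip were not entering, then
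$$\mu\le(r-1)(M+C)+C-rM=rC-M<0.$$
So every flip is entering.

Now every $\Delta_i$ is at most $1$, and at most $k$ of them sum to $k$. Hence there are exactly $k$ steps, all with $\Delta_i=1$, and $s$ is orderly. The equation $\mu=0$ says that the offsets at the $r$ flips sum to zero. By (∗), such patterns correspond bijectively to the constraints counted by $N(s)$.

For each of these patterns, $t'=t$, $\varphi\ge\eta\delta$ and $\ell=O^*(\eta\delta^2)$. Thus $\Lambda=1+O^*(\delta^2)$. Moreover,
$$p_S=(1+e^{2\ell})\,\frac{\sin^{2r}(2\delta)\cos^{2(k-r)}(2\delta)}{1+e^{2\ell_0}}=w\big(1+O^*(\delta^2)\big).$$
Summing (3) proves the formula.

*Step 6 (rational data).* Replace each angle $\alpha$ by $2\arctan z$, where $z$ is $\tan(\alpha/2)$ rounded down to a multiple of $\delta^{r+5}$. Do the same with the angle $\arctan e^{\ell_0}$ of the initial state. The state and the projectors become rational, of the stated size.

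Equal angles remain equal, so flips with $\Delta_i=0$ still give $a_0=0$. In the other patterns, every factor has absolute value at least $\delta/2$. Its relative change is therefore $O(\delta^{r+4})=O(\eta\delta^2)$. This is within the errors allowed in (5) and in the estimate of $p_S$. □

*Proof of Theorem 2.* We use the following theorem of Dinur et al. (2011), restated as Theorem 1.5 in Dinur et al. (2015).

> For every $\beta'\in(0,1)$ there is a constant $q$ such that every NP language has a PCP verifier with the following parameters on inputs of length $n_{\rm in}$: $O(\log n_{\rm in})$ random bits, $q$ non-adaptive queries, an alphabet of at most polynomial size, perfect completeness, and soundness error $2^{-(\log n_{\rm in})^{\beta'}}$.

Choose $\beta'>\beta$, and form one constraint for each random string. Merge repeated queries and add dummy variables, so that each constraint has $q$ distinct variables. Repeat every constraint $n_{\rm in}$ times. Then $k$ and $n_{\rm in}$ are polynomially related, and $M$ and $|\mathcal A|$ are polynomial in $k$.

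Increase $K$ to a nearby power of two, which only strengthens the claim. For long inputs, $m\ge16K^2$ and the soundness error is at most $1/(16K^2)$. Thus in the yes case some sequence has $N(s)=m$. In the no case every sequence has $N(s)\le m/(16K^2)$.

Choose an inverse-polynomial $\delta$ that makes the error term in Lemma 2 at most $1$. Put $\sigma=4t^2w$, and choose for $\tau$ an integer power of two such that $2K\lambda\le\sigma m\le8K\lambda$. All numerators and denominators are then polynomially bounded. For every $\theta\in[\theta_0,2\theta_0]$,
$$N(s)=m\ \Longrightarrow\ F_\theta(s)\ge K\lambda,\qquad N(s)\le\frac m{16K^2}\ \Longrightarrow\ F_\theta(s)\le\frac\lambda K.\tag{9}$$
This proves the gap statement.

On a yes instance, a sequence with $N(s)\le m/(16K^2)$ has
$$\rho_D\ge\frac{1+K}{1+1/K}=K,\qquad \nu\le\frac{\log(1+1/K)}{\log(1+K)}\le\frac1K.$$
A planner with either of the stated guarantees must therefore return a sequence with $N(s)>m/(16K^2)$. This condition can be checked in polynomial time, and it never holds on a no instance. So the planner decides the NP language. The argument applies equally to circuits. □

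*Proof of Proposition 2.* Let $P_\theta$ be the law of one run. In the no case, Cauchy–Schwarz and (9) give
$$\big\|\sqrt{P_{2\theta_0}}-\sqrt{P_{\theta_0}}\big\|_2^2\le\frac{\theta_0}4\int_{\theta_0}^{2\theta_0}F_\theta(s)\,d\theta\le\frac1{4Kn_0}.$$
The left side is subadditive over independent runs, and its square root bounds the total variation distance. So $\Omega(Kn_0)$ runs are needed.

In the yes case take $s$ with $N(s)=m$. Consider the event that the flips form one of the $m$ patterns with $\mu=0$ in Step 5, and that the readout sign is opposite to the sign of $a_0a_1$. Its probability is
$$\sum_Sp_S\,\frac{1-\cos\varphi/\cosh\ell}2=\frac{\sigma m\theta^2}4\big(1+O^*(\delta^2)\big).$$
Take $\delta$ small enough that the relative error is below $1/10$. The probability is then $\Omega(K/n_0)$ at $\theta_0$, and more than three times as large at $2\theta_0$. By Chebyshev's inequality, counting this event in $O(n_0/K)$ runs decides with error at most $1/4$.

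Over $j$ runs, the noise changes either joint law by at most $jc/(Kn_0)$. For small $c$ this affects neither conclusion. □

**Scope.** On fresh copies, one-parameter information is a sum of scalars and greedy is exactly optimal. The whole gap in Theorem 2 is therefore due to reusing the probe. The approximation lower bounds extend to every fixed $d$ by adding zero generators: the overhead becomes $K^{1/d}$, and a larger $\beta$ absorbs the root. Some growth of the durations with $k$ is unavoidable, by Lemma 1.

## 4 Fixed duration: the trivial bound is the exact threshold

At fixed $T$ and $\lambda$, Lemma 1 gives every sequence a constant overhead. Efficient planning cannot improve that constant.

**Theorem 3 (No efficient planner beats the trivial bound).** *Fix $d\ge1$ and rationals $T,\lambda>0$ and $\varepsilon\in(0,\frac12)$. Among instances with budget $T$, it is NP-hard to distinguish the cases*

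- *(yes) some sequence has $F\succeq4(1-\varepsilon)T^2I$;*
- *(no) every sequence, and every outcome-adaptive policy, has $F\preceq4\varepsilon T^2I$.*

*This holds in each of the following classes:*

- *(a) two actions, with the dimension and all numerators and denominators polynomially bounded in $k$;*
- *(b) one qutrit and $d=1$, with rational data written in binary.*

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time planner for either class guarantees $\rho_D\le C$ for a constant $C<1+4T^2/\lambda$, or $\nu\ge c$ for a constant $c>0$. The same holds for polynomial-size circuits, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* We reduce from Subset Sum and from Exact Cover by 3-Sets, both NP-complete (Garey & Johnson, 1979).

*Class (a).* Given positive integers $w_1,\dots,w_n,W$, choose $b$ with $W+\sum_iw_i<2^b$. Let $\mathcal P$ consist of the first $\lceil2b/\varepsilon\rceil$ primes. Put $L=b+\lceil5n/\varepsilon\rceil$ and $k=nL+1$. The probe has four parts:

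- a clock with $k$ positions, initially $|0\rangle$;
- a control qubit, initially $|0\rangle$;
- a register with basis $|p,z\rangle$, for $p\in\mathcal P$ and $z\in\mathbb Z_p$, initially proportional to $\sum_p|p,-W\bmod p\rangle$;
- $d$ sensor qubits, initially $|+\rangle$, with $A_j=Z_j$ and $\theta_0=0$.

Divide the first $nL$ steps into $n$ blocks of length $L$. Define a unitary $V_j$ on the control and the register for each step $j$. If step $j$ immediately follows block $i$, then $V_j$ first adds $w_i$ to $z$, conditionally on the control being $1$. If $j<k$, it then applies to the control the real rotation through $\pi/(2L)$. Put
$$V=\sum_{j=1}^k|j\bmod k\rangle\langle j-1|\otimes V_j.$$
Choose $H_b$ acting trivially on the sensors, with $\|H_b\|\le\pi k/T$ and $e^{-iH_bT/k}=V$.

The two actions, *look* and *skip*, both last $T/k$. Each reads the clock and then acts according to its value. At the last step of a block, both measure the control in the computational basis. At the other steps of a block, only *look* does so. At step $k$, both test whether $z=0$. If this test passes, they measure every sensor in the $Y$ basis. Each action is a single projective measurement.

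Let $x_i$ be the control outcome at the end of block $i$. Under any policy, the register just before the final test is proportional to
$$\sum_p\Big|p,\ \sum_ix_iw_i-W\bmod p\Big\rangle.$$
In the no case, $\sum_ix_iw_i-W$ is nonzero and has fewer than $b$ prime divisors. The test then passes with probability at most $\varepsilon/2$.

In the yes case, a fixed sequence can write a solution. Skipping throughout a block flips the control with certainty. Looking throughout preserves it, except with probability at most $L\sin^2(\pi/2L)\le\pi^2/(4L)$. So some sequence passes with probability at least $1-n\pi^2/(4L)\ge1-\varepsilon/2$.

After a pass, sensor $j$ gives outcomes with probabilities $(1\pm\sin2\theta_jT)/2$, independently across sensors. No other outcome depends on $\theta$. Hence $F=4T^2\Pr[\text{pass}]\,I$.

To obtain rational data, diagonalize $V$ numerically and round $H_b$ so that $\|e^{-iH_bT/k}-V\|\le\varepsilon/(2k)$. Every event's probability changes by at most $\varepsilon/2$. A pass can now occur early, or more than once. Each pass contributes conditional information at most $4t'^2I$, where $t'$ is the time since the previous pass or the start. The chain rule gives
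$$4T^2\Pr[\text{first pass at step }k]\,I\ \preceq\ F\ \preceq\ 4T^2\Pr[\text{some pass}]\,I,\tag{10}$$
which yields both cases.

*Class (b).* Take an Exact Cover instance on $\{0,\dots,3q-1\}$ and put $k=q+1$. Give each triple $S$ the weight $w_S=\sum_{i\in S}k^i$, and let $W=\sum_{i<3q}k^i$. Adding $q$ weights produces no carries in base $k$. So $q$ triples, with repetition allowed, have total weight $W$ exactly when they form a cover.

Fix a small rational $\gamma>0$, depending only on $\varepsilon$, and set
$$L=\lceil kW/\gamma\rceil,\qquad \kappa=\frac T{k(L+W)},\qquad t^*=\kappa(kL+W),\qquad \omega=\gamma/T.$$
Then $T/(1+\gamma)\le t^*\le T$. On levels $0$ and $1$, let $H(\theta)=\frac\omega2Z+\theta X$, with $\theta_0=0$. Level $2$ is uncoupled and unoccupied. The initial Bloch vector is equatorial, with azimuth $\pi/2-\omega t^*$.

Action $S$ lasts $\kappa(L+w_S)$ and tests for level $2$, which leaves the state unchanged. A readout action lasts $\kappa L$. It measures in the basis formed by level $2$ and the qubit axis $m=(0,\cos\xi,\sin\xi)$, where
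$$0<\xi\le\omega\kappa\sqrt{\varepsilon/k}\,/8.$$

Cut any run into segments ending in readouts. A segment starts from the initial vector or from $\pm m$. Both vectors in (2) have $z$-component at most $\xi$ in absolute value, so $|\partial E|\le4T\xi$.

For a segment of duration $t$, their azimuths differ, modulo $\pi$, by $\omega(t-t^*)$ in the first segment and by $\omega t$ in later ones. This difference is an integer multiple of $\omega\kappa$, and has absolute value at most $\gamma$. If it is nonzero, then $|n\times m|\ge\omega\kappa/2$. Such a segment has information at most
$$64T^2\xi^2/(\omega\kappa)^2\le\varepsilon T^2/k.$$

The difference vanishes only in a first segment with $t=t^*$. Since $L>kW$, this requires exactly $k-1$ triples of total weight $W$. In the no case, the chain rule therefore gives $F\le\varepsilon T^2$ for every policy.

For an exact cover followed by a readout, $n(u)$ and $m(u)$ have the same azimuth throughout, within $\gamma$ of $\pi/2$. Then $|n\times m|=\sin\xi$, and the $x$-component of $n\times m$ is at least $\cos\gamma\sin\xi$. By (2), $F\ge4(t^*)^2\cos^2\gamma$, which exceeds $4(1-\varepsilon/2)T^2$ for small $\gamma$.

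For rational data, take $\tan(\xi/2)$ rational. Move the initial vector to a rational point of the equator, changing its azimuth by at most $\gamma\xi$. This needs polynomially many bits. It preserves the no-case estimate, and changes the yes-case value by a factor $1+O(\gamma)$.

*Planners.* Given $C$ or $c$, take $\varepsilon$ so small that
$$\frac{\lambda+4(1-\varepsilon)T^2}{\lambda+8\varepsilon T^2}>C,\qquad\text{or respectively}\qquad \frac{\log(1+8\varepsilon T^2/\lambda)}{\log(1+4(1-\varepsilon)T^2/\lambda)}<c.$$
On a yes instance, the planner's output then cannot satisfy $F\preceq8\varepsilon T^2I$. In class (b), the output must therefore list an exact cover. In class (a), its pass probability must exceed $2\varepsilon$, by (10), whereas on a no instance it is at most $\varepsilon$. Propagating a density matrix of polynomial size tells these apart. In both classes the planner decides an NP-complete problem. □

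**Scope.** In class (a), the test passes with probability near one and the sensor outcomes are fair coins. Its Hamiltonian is an explicit matrix, and we do not claim it is local. Class (b) uses exponentially fine durations and exponentially rare outcomes. Its role is to show that hardness begins in dimension three, immediately above the reach of Proposition 1.

## 5 Related work

**Greedy guarantees.** The closest work is Anonymous (2027). We take from it the model, the criterion $\rho_D$ and the idea of a bait measurement. Its Proposition 3 gives the bound $1+\Phi/\lambda$, valid for every rule, where $\Phi$ is the largest attainable Fisher eigenvalue. Lemma 1 is the fixed-duration counterpart. In Kalman filtering, Jawaid & Smith (2015) study the failure of submodularity for sensor schedules, and Ye et al. (2020) rule out constant-factor approximation for sensor selection.

**Hardness of planning.** Finite-horizon planning is hard for partially observed processes (Papadimitriou & Tsitsiklis, 1987; Lusena et al., 2001) and for their quantum analogues (Barry et al., 2014). Observation selection in graphical models is also hard (Krause & Guestrin, 2009). These reductions let the state space grow, as does Theorem 3(a). Theorem 2 fixes the dimension and the Hamiltonian, and keeps all numbers polynomially bounded.

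**Quantum metrology.** Estimation without resetting is studied by Burgarth et al. (2015), Montenegro et al. (2022) and O'Connor et al. (2024). Conlon et al. (2026) prove that attainability of the multiparameter quantum Fisher information is NP-hard to decide. Kalra & Kocharovsky (2027) prove hardness within a small constant factor for choosing Gaussian probe light as the number of modes grows. Neither hardness result concerns the order of measurements on one probe.

**Borrowed tools.** Proposition 1 combines a maximum-volume basis (Awerbuch & Kleinberg, 2004) with standard rounding. Related fixed-dimension design algorithms appear in Berstein et al. (2008) and Brown et al. (2024). Integer codes with distinct sums, as in (∗), are classical (Bose & Chowla, 1962). Theorem 3(a) uses the Zeno switch of Kwiat et al. (1995), a Feynman clock, and modular fingerprints of the kind used for finite automata (see Ambainis & Freivalds, 1998). The main new ingredient is Lemma 2, in which convexity enforces the order of the actions and the outcome record supplies the verifier's randomness.

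## 6 Limitations and conclusion

**Limitations.** All lower bounds are worst-case statements. They do not conflict with the success of learned policies on particular distributions. Theorem 2 concerns open-loop sequences and joint two-qubit measurements. We do not prove it for adaptive policies or for menus of single-qubit Pauli measurements. Its polynomials have large degree, and Proposition 2 does not cover a constant noise rate.

**Conclusion.** On one qubit, greedy can lose almost all the available information at every horizon $k\ge2$, and dynamic programming recovers it. On two qubits, no polynomial-time open-loop planner has a constant-factor guarantee unless $\mathrm P=\mathrm{NP}$, even with polynomially bounded data. Under the same assumption, the best constant that can be guaranteed efficiently on general instances of fixed duration is the trivial one, $1+4T^2/\lambda$.

## References

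A. Ambainis and R. Freivalds. 1-way quantum finite automata: strengths, weaknesses and generalizations. In *FOCS*, 1998.

Anonymous. State-consuming experimental design: greedy failure and amortized planning. Under review at ICLR, 2027.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

J. Barry, D. T. Barry, and S. Aaronson. Quantum POMDPs. arXiv:1406.2858, 2014.

Y. Berstein, J. Lee, H. Maruri-Aguilar, S. Onn, E. Riccomagno, R. Weismantel, and H. Wynn. Nonlinear matroid optimization and experimental design. *SIAM Journal on Discrete Mathematics*, 22, 2008.

R. C. Bose and S. Chowla. Theorems in the additive theory of numbers. *Commentarii Mathematici Helvetici*, 37, 1962.

A. Brown, A. Laddha, and M. Singh. Maximizing the minimum eigenvalue in constant dimension. arXiv:2401.14317, 2024.

D. Burgarth, V. Giovannetti, A. N. Kato, and K. Yuasa. Quantum estimation via sequential measurements. arXiv:1507.07634, 2015.

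L. O. Conlon et al. Deciding the attainability of the multiparameter quantum Fisher information is NP-hard. arXiv:2609.35975, 2026.

I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. *Computational Complexity*, 20, 2011.

I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. In *STOC*, 2015. arXiv:1505.06362.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

V. Giovannetti, S. Lloyd, and L. Maccone. Quantum metrology. *Physical Review Letters*, 96:010401, 2006.

S. T. Jawaid and S. L. Smith. Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems. *Automatica*, 61, 2015.

K. Kalra and V. V. Kocharovsky. NP-hardness of choosing optimal Gaussian probe light in quantum metrology. arXiv:2612.47362, 2027.

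A. Krause and C. Guestrin. Optimal value of information in graphical models. *Journal of Artificial Intelligence Research*, 35, 2009.

P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, and M. A. Kasevich. Interaction-free measurement. *Physical Review Letters*, 74:4763, 1995.

C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14, 2001.

V. Montenegro, G. S. Jones, S. Bose, and A. Bayat. Sequential measurements for quantum-enhanced magnetometry in spin chain probes. arXiv:2202.00114, 2022.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

E. O'Connor, S. Campbell, and G. T. Landi. Fisher information rates in sequentially measured quantum systems. arXiv:2401.06543, 2024.

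C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.

L. Ye, N. Woodford, S. Roy, and S. Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. arXiv:2003.11951, 2020.
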